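\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tcE}{\tilde{\mathcal{E}}}
\newcommand{\tcA}{\tilde{\mathcal{A}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Badd}{B_{\mathrm{add}}}
\newcommand{\Bmult}{B_{\mathrm{mult}}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Mortar-based Preconditioning with Polynomial Smoothing]{Upper and Lower Condition Number Bounds for Mortar-based Auxiliary Space Preconditioning with Polynomial Smoothing}
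\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The known condition number bound for the mortar-based auxiliary space preconditioners of Kalchev and Vassilevski is of order $1+K$, where $K$ is a trace approximation constant. It does not improve with the degree $3\nu+1$ of the polynomial smoother. For the multiplicative variant applied to scalar elliptic problems, this paper lowers the bound to order $1+K/\nu$, assuming a quasi-uniform mesh, a fixed element order, a bounded coefficient contrast, and interfaces of bounded area density. A fully explicit bound is obtained for uniformly subdivided quadrilateral or hexahedral agglomerates, Gauss--Lobatto elements of order $p$, quasi-monotone coefficient jumps between agglomerates, diagonally weighted averaging, and multipliers of degree less than $q$. It is
\[
C\Big(1+\frac{H}{qh}(s+s^2)\Big),\qquad s=\frac{p}{2\nu+1}\sqrt{\log(1+\min\{2\nu+1,p\})}.
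\]
Lower bounds are shown for $q\le pH/(2h)$. If $s$ is bounded, this order is exact, and no other face spaces with at most $q^{d-1}$ unknowns or convergent smoothing polynomials of the same degree improve it. For arbitrary $s$ and a suitably scaled smoother, it is attained for at least one smoothing index in every range $[\nu,7\nu+2]$.

\smallskip
\noindent\textsc{Key words.} finite element method, auxiliary space, preconditioning, mortar method, polynomial smoother, static condensation, high order

\smallskip
\noindent\textsc{Mathematics subject classification.} 65N30, 65N55, 65F08
\end{abstract}

\maketitle

\section{Introduction}

Mortar methods replace continuity across subdomain interfaces by a few constraints on the jumps. Kalchev and Vassilevski \cite{KV} use such a reformulation to precondition a conforming finite element system in the auxiliary space framework \cite{Xu}. The mesh, of size $h$, is cut into agglomerates of size $H$. The constrained nonconforming problem is solved, its solution is averaged on the interfaces, and this correction is combined with a Chebyshev-type smoother of degree $3\nu+1$, either additively or multiplicatively. The constrained problem can be assembled agglomerate by agglomerate and condensed to the interfaces.

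The main result of \cite{KV} (Theorem 5.6, with Corollary 5.7 and Theorem 6.2) is a spectral equivalence with a constant of order $1+K$. Here, $K$ comes from an assumed approximation property of the face spaces; see Remark \ref{rem:K} for the form in which that assumption is needed. The dependence of $K$ on $H/h$ and on the element order is not determined there, and the smoother is only shown to do no harm. The search for other conditions on the face spaces is left open.

Without the smoother, the method is a face-constrained relative of the lumped BDDC (balancing domain decomposition by constraints) preconditioner of Li and Widlund \cite{LW}. The bounds for that method are of order $H/h$, up to a logarithm. Brown, He, and MacLachlan \cite{BHM} found by local Fourier analysis that a multiplicative Jacobi step improves it considerably. Their observation is the closest precursor of the present work. Adding subdomain Dirichlet solves gives standard BDDC, whose bounds contain a squared logarithm of $H/h$ and of the order \cite{MD,KPR}. Adaptive BDDC reaches a prescribed bound for general coefficients through local eigenvalue problems; see, e.g., \cite{KCW}. Two-level methods with aggressive coarsening and polynomial smoothing \cite{BVV,Lottes} need no subdomain solves and have bounds of order $1+(H/(\nu h))^2$. More recently, Badia and Manyer \cite{BM} obtained bounds of order $(H/h)^2$ and $(H/h)^3$ with coarse nonconforming auxiliary spaces, and Santos et al.\ \cite{AlgMortar} bounded an algebraic mortar preconditioner in terms of an interface approximation constant.

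The main contribution of this paper is to show that multiplicative smoothing changes the order of the condition number, and to determine the new order. The reason is simple. Averaging turns a jump into a steep layer that is one grid spacing wide. The smoother spreads this layer over a width $\delta$, which is about $\nu h$ for low order elements, and the energy of the layer is inversely proportional to its width. This leads to four results.
\begin{enumerate}
\item For every coefficient, mesh, and choice of face spaces, the spectrum lies in $[1,1+\cK_{2\nu+1}]$. The constant $\cK_{2\nu+1}$ measures how well constrained functions can be approximated by conforming ones, and it never exceeds the continuity constant used in \cite{KV}. A converse also holds (Theorem \ref{thm:alg}). Under a weak approximation property, the bound extends to coarse spaces inside the agglomerates, which are not analyzed in \cite{KV} (Corollary \ref{cor:coarse}).
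\item For quasi-uniform meshes, fixed order, bounded contrast, and interfaces of bounded area density, the order $1+K$ improves to $1+K/\nu$ (Theorem \ref{thm:general}).
\item For box-shaped agglomerates, Gauss--Lobatto elements, and quasi-monotone coefficient jumps, the explicit bound in the abstract holds (Theorem \ref{thm:hp}). For bounded $p$ it is of order $1+H/(q\nu h)$. It thus has the first power of $H/(\nu h)$ and no logarithm of $H/h$, and it needs neither Dirichlet solves nor eigenvalue problems.
\item In the same setting, with $q\le pH/(2h)$, the explicit bound is sharp in the sense described in the abstract. Moreover, the additive variant has a condition number of exact order $Hp^2/(qh)$ for every $\nu$ (Theorem \ref{thm:lower}).
\end{enumerate}

Sections \ref{sec:basics}--\ref{sec:prec} recall the spaces, the constrained formulation, and the preconditioners. Section \ref{sec:analysis} contains the upper and lower bounds, and Section \ref{sec:sc} carries the upper bounds over to inexact interface solvers. Some parameter choices are worked out in Section \ref{sec:examples}, and Section \ref{sec:concl} lists what remains open.

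\section{Basics}\label{sec:basics}

This section fixes the notation, which mostly follows \cite{KV}.

\subsection{Mesh and agglomeration}
Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytopal domain with a conforming mesh $\cT^h$ of simplices, quadrilaterals, or hexahedra. Let $\cU^h\subset H^1_0(\Omega)$ be the Lagrange finite element space of order $p$. Functions are identified with their vectors of nodal values. The mesh is partitioned into at least two \emph{agglomerates} $T\in\cT^H$, each a face-connected union of elements. A \emph{face} $F$ is the $(d-1)$-dimensional interface between two agglomerates $T_+$ and $T_-$. The union of all faces is denoted by $\Gamma$.

\subsection{Nonconforming spaces}
The broken space is $\cE^h=\prod_T\cU^h|_T$. Its members $w=(w_T)$ have one value at each node for every agglomerate containing that node. The jump on $F$ is $[w]=w_{T_+}|_F-w_{T_-}|_F$. The injection $\cI\colon\cU^h\to\cE^h$ copies nodal values.

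\subsection{Model problem}
Let $A$ be the stiffness matrix on $\cU^h$ of
\[
a(u,v)=\int_\Omega\kappa\,\nabla u\cdot\nabla v ,
\]
where $\kappa$ is bounded and positive. Let $A_T$ be the local stiffness matrices and $\cA=\diag(A_T)$. The diagonals of $A$ and $\cA$ are $D$ and $\cD$, and $D_F$ is the restriction of $D$ to the nodes of $F$. Then $\cI^T\cA\cI=A$ and $\cI^T\cD\cI=D$.

For a symmetric positive semidefinite (SPSD) matrix $M$, write $\|x\|_M^2=x^TMx$. The notation $x\lesssim y$ means $x\le Cy$, where the dependence of $C$ is specified in each setting, and $x\simeq y$ means $x\lesssim y\lesssim x$. The ratio of the extreme eigenvalues is denoted by $\cond$.

\section{Constrained mortar-based formulation}\label{sec:mortar}

Every face carries a finite-dimensional space $\cF_F$ of functions. Let $Q_F$ be the orthogonal projection onto $\cF_F$ in some inner product defined on the sum of $\cF_F$ and the trace space. The mortar problem minimizes the broken energy over
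\[
\tcE^h=\{w\in\cE^h;\ Q_F[w]=0\text{ for all }F\}.
\]
Note that $\cI\cU^h\subset\tcE^h$. It is assumed throughout that $\cA$ is positive definite on $\tcE^h$, which holds if every $\cF_F$ contains the constants. The solution operator $\tcA^{-1}\colon\cE^h\to\tcE^h$ is defined by $w^T\cA\,\tcA^{-1}g=w^Tg$ for all $w\in\tcE^h$.

The \emph{trace approximation constant} is the smallest $K$ such that
\begin{equation}\label{eq:K}
\sum_F\|[w]\|_{D_F}^2\le K\|w\|_\cA^2\qquad\forall w\in\tcE^h .
\end{equation}

\begin{remark}\label{rem:K}
Inequality \eqref{eq:K} is what the proof of \cite[Lemma 5.4]{KV} requires. It follows, with $K\le2K_0$, from the local inequalities
\[
\sum_{F\subset\partial T}\|(I-Q_F)w_T|_F\|_{D_F}^2\le K_0\|w_T\|_{A_T}^2 .
\]
The hypothesis in \cite{KV} has on its right side pieces of the principal submatrix of $A_T$ on the boundary nodes. The last step of that proof then bounds the quadratic form of this submatrix by that of $A_T$. Read literally, this step fails, as a constant on an interior agglomerate shows. The difference matters, because the unsmoothed condition number is of order $H/h$ for $p=1$, $\kappa=1$, and constant multipliers (Theorem \ref{thm:lower}). The result of \cite{KV} is therefore understood here with \eqref{eq:K} as its hypothesis. The experiments there keep $H/h$ bounded and are not affected.
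\end{remark}

\section{Auxiliary space preconditioners}\label{sec:prec}

The transfer operator $\Pi\colon\cE^h\to\cU^h$ takes a convex combination of the values at each node, so $\Pi\cI=I$. Let $C_\Pi$ satisfy
\begin{equation}\label{eq:Pi}
\|\Pi y\|_D\le C_\Pi\|y\|_\cD\qquad\forall y\in\cE^h .
\end{equation}
For the arithmetic average of \cite{KV}, $C_\Pi^2$ can be taken as the largest ratio of two entries of $\cD$ at the same node. For the usual diagonally weighted average $\Pi=D^{-1}\cI^T\cD$, Jensen's inequality gives $C_\Pi=1$.

Choose $b$ with $A\le bD$, so that $b\ge1$, and put $L=b^{-1}D^{-1}A$. Call a polynomial $P$ \emph{admissible} if $P(0)=1$ and $|P|\le1$ on $[0,1]$. Let $E=P(L)$ be the error operator of the corresponding smoother. The fictitious space, additive, and multiplicative preconditioners of \cite{KV} are given by
\begin{equation}\label{eq:B}
\begin{gathered}
\hat B^{-1}=\Pi\tcA^{-1}\Pi^T,\qquad
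\Badd^{-1}A=I-E^2+\hat B^{-1}A,\\
\Bmult^{-1}A=I-E^2+E\hat B^{-1}AE .
\end{gathered}
\end{equation}

Operator norms, adjoints, and operator inequalities refer to the $A$-inner product on $\cU^h$ and the $\cA$-inner product on $\tcE^h$. The next lemma is the standard fictitious space argument; cf.\ \cite{MS,Xu}.

\begin{lemma}\label{lem:basic}
It holds that $I\le\hat B^{-1}A\le\Badd^{-1}A\le I+\hat B^{-1}A$ and $\lambda_{\max}(\hat B^{-1}A)=\|\Pi\|^2$. Moreover, $\Bmult^{-1}A\ge I$ and
\[
\|E\Pi\|^2\le\lambda_{\max}(\Bmult^{-1}A)\le1+\|E\Pi\|^2 .
\]
\end{lemma}

\begin{proof}
The adjoint of $\Pi$ is $\Pi^*=\tcA^{-1}\Pi^TA$, so $\hat B^{-1}A=\Pi\Pi^*$. From $\|u\|_A^2=a(\Pi\cI u,u)\le\|u\|_A\|\Pi^*u\|_\cA$ it follows that $\Pi\Pi^*\ge I$. The operator $E$ is self-adjoint and $0\le I-E^2\le I$. It remains to write
\[
\Bmult^{-1}A=I+E(\Pi\Pi^*-I)E=I-E^2+(E\Pi)(E\Pi)^* .\qedhere
\]
\end{proof}

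\subsection*{Smoother}
For an integer $\nu\ge1$ and $N=2\nu+1$, the polynomial of degree $3\nu+1$ used in \cite{KV} can be written as
\[
P_\nu(t)=\cos^2(N\theta)\,\frac{\sin(N\theta)}{N\sin\theta},\qquad t=\sin^2\theta,\quad 0\le\theta\le\pi/2 .
\]
Since $|\sin(N\theta)|\le N\sin\theta$, it satisfies
\begin{equation}\label{eq:P}
(1+N^2t)P_\nu(t)^2\le\cos^4(N\theta)\big(1+\sin^2(N\theta)\big)\le1 .
\end{equation}
The multiplicative preconditioner with $P=P_\nu$ is denoted by $B_\nu$.

\section{Analysis}\label{sec:analysis}

The condition number of $B_\nu^{-1}A$ is first reduced to an approximation problem. That problem is then estimated from above in two geometric settings, and finally from below.

\subsection{An algebraic bound}
For real $N\ge1$, consider the quadratic Peetre $K$-functional
\begin{equation}\label{eq:J}
J_N(u)=\min_{v\in\cU^h}\big(\|v\|_A^2+bN^{-2}\|u-v\|_D^2\big)=a\big((I+N^2L)^{-1}u,u\big).
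\end{equation}
The second equality holds because the minimizer satisfies $u-v=N^2Lv$, so that the minimum is $a(v,v)+a(v,u-v)$. Define
\[
\cK_N=\max_{0\ne w\in\tcE^h}\frac{J_N(\Pi w)}{\|w\|_\cA^2}.
\]
This constant is nonincreasing in $N$. Since $0\le L\le I$,
\begin{equation}\label{eq:K1}
\cK_N\le\cK_1\le\|\Pi\|^2\le2\cK_1 .
\end{equation}
The analysis in \cite{KV} rests on $\|\Pi\|^2$. The next theorem replaces it by $\cK_N$, with no assumptions beyond those of Sections \ref{sec:mortar} and \ref{sec:prec}.

\begin{theorem}[spectral equivalence]\label{thm:alg}
Let $N=2\nu+1$. The spectrum of $B_\nu^{-1}A$ lies in $[1,1+\cK_N]$. Conversely, if $A\le bD/4$, then with an absolute constant $C$,
\begin{equation}\label{eq:converse}
\cK_N\le C\max_{\nu\le k\le7\nu+2}\lambda_{\max}(B_k^{-1}A).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:P} and \eqref{eq:J}, $\|P_\nu(L)u\|_A^2\le J_N(u)$. Hence $\|P_\nu(L)\Pi\|^2\le\cK_N$, and Lemma \ref{lem:basic} gives the first claim.

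For the converse, let $\langle\cdot\rangle$ denote the mean over the $3N$ integers $k=\nu,\dots,7\nu+2$, and put $N_k=2k+1\le7N$. It suffices to prove
\begin{equation}\label{eq:window}
\frac1{1+N^2t}\le5P_\nu(t)^2+112^2\langle P_k(t)^2\rangle,\qquad0\le t\le\tfrac14 .
\end{equation}
Indeed, \eqref{eq:window} bounds $J_N(\Pi w)$ by the same combination of the numbers $\|P_k(L)\Pi w\|_A^2$, and Lemma \ref{lem:basic} applies to each of them.

Here $\theta\le\pi/6$. If $N\theta\le\pi/4$, then $P_\nu(t)\ge\sqrt2/\pi$ and \eqref{eq:window} holds. Otherwise $3N\sin(4\theta)\ge3N\theta\ge2$, and summing a geometric series gives
\[
\langle\sin^2(2N_k\theta)\rangle=\frac12-\frac12\langle\cos(4N_k\theta)\rangle\ge\frac12-\frac1{6N\sin(4\theta)}\ge\frac14 .
\]
Thus $\langle\sin^4(2N_k\theta)\rangle\ge1/16$. Also,
\[
N_k^2\,tP_k(t)^2=\cos^4(N_k\theta)\sin^2(N_k\theta)\ge\tfrac1{16}\sin^4(2N_k\theta).
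\]
Therefore $\langle P_k(t)^2\rangle\ge(112^2N^2t)^{-1}$, which implies \eqref{eq:window}.
\end{proof}

The formulation in \cite{KV} also permits a coarse subspace $\cE^H\subset\cE^h$. Let $B_{\nu,H}$ be defined like $B_\nu$, with $\tcE^h$ replaced by $\tcE^h\cap\cE^H$. The lower estimate below is a two-grid argument of the usual kind; cf.\ \cite{BVV,Lottes}.

\begin{corollary}\label{cor:coarse}
Let $N=2\nu+1$. Suppose that $\cE^H\supset\cI\cV$ for a subspace $\cV\subset\cU^h$ such that, for some $C_a\ge1$,
\[
\min_{y\in\cV}\big(\|u-y\|_A^2+bN^{-2}\|u-y\|_D^2\big)\le C_a\|u\|_A^2\qquad\forall u\in\cU^h .
\]
Then the spectrum of $B_{\nu,H}^{-1}A$ lies in $[1/C_a,1+\cK_N]$.
\end{corollary}

\begin{proof}
The quantity $f^T\hat B^{-1}f=\max_w(f^T\Pi w)^2/\|w\|_\cA^2$ increases with the space over which $w$ ranges. If $\pi$ is the $A$-orthogonal projection onto $\cV$, this gives
\[
I-E(I-\pi)E\le B_{\nu,H}^{-1}A\le B_\nu^{-1}A .
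\]
Let $\pi u=0$, and let $y$ be the minimizer in the hypothesis. Taking $v=u-(u-y)/C_a$ in \eqref{eq:J} and using $a(u,y)=0$ gives $\|Eu\|_A^2\le J_N(u)\le(1-1/C_a)\|u\|_A^2$. Hence $\|E(I-\pi)E\|=\|E(I-\pi)\|^2\le1-1/C_a$.
\end{proof}

\subsection{General agglomerates}
In this subsection, $\cT^h$ is shape-regular and quasi-uniform of size $h$. Constants may depend on $\Omega$, the mesh regularity, $p$, $b$, $C_\Pi$, and the contrast $\sup\kappa/\inf\kappa$, which is assumed finite. The agglomerates and the face spaces are arbitrary. Put $\eps=(2\nu+1)h$ and define the \emph{area density}
\[
\gamma=\sup_{x\in\mathbb R^d,\ 0<r\le\eps}\frac{|\Gamma\cap B(x,r)|}{r^{d-1}},
\]
where $B(x,r)$ is a ball and $|\cdot|$ is surface measure. Counting element faces shows that always $\gamma\lesssim\nu$. If the agglomerates are the cells of a shape-regular quasi-uniform coarse mesh and $\nu h\lesssim H$, then $\gamma\lesssim1$.

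\begin{lemma}\label{lem:mollify}
For every $w\in\cE^h$ there is $v\in\cU^h$ with
\[
\|\nabla v\|_{L^2}^2+\eps^{-2}\|w-v\|_{L^2}^2\lesssim W:=\|\nabla_Hw\|_{L^2}^2+\gamma\eps^{-1}\|[w]\|_{L^2(\Gamma)}^2,
\]
where $\nabla_H$ is the gradient taken on each agglomerate.
\end{lemma}

\begin{proof}
Extend $w$ by zero. Its distributional gradient is $\nabla w=\nabla_Hw+[w]\mathbf n\,\sigma$, where $\sigma$ is surface measure on $\Gamma$ and $\mathbf n$ is a suitably oriented normal. For a bounded function $\zeta$ supported in the unit ball, put $\zeta_r=r^{-d}\zeta(\cdot/r)$. If $r\le\eps$, the Cauchy--Schwarz inequality gives
\[
|\zeta_r*(f\sigma)|^2\le(|\zeta_r|*\sigma)\,\big(|\zeta_r|*(f^2\sigma)\big)\lesssim\gamma r^{-1}\,|\zeta_r|*(f^2\sigma).
\]
Integrating this, and using Young's inequality for $\nabla_Hw$,
\begin{equation}\label{eq:kernel}
\|\zeta_r*\nabla w\|_{L^2(\mathbb R^d)}\lesssim\|\nabla_Hw\|_{L^2}+(\gamma/r)^{1/2}\|[w]\|_{L^2(\Gamma)} .
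\end{equation}
Fix a mollifier $\eta$ supported in the unit ball and let $z=\eta_\eps*w$. With $\xi(x)=x\eta(x)$, one has $\partial_r(\eta_r*w)=-\sum_i(\xi_i)_r*\partial_iw$. Apply \eqref{eq:kernel} to $\eta$ at $r=\eps$, and integrate it for the $\xi_i$ over $0<r<\eps$. This gives
\[
\|\nabla z\|_{L^2(\mathbb R^d)}^2+\eps^{-2}\|w-z\|_{L^2(\mathbb R^d)}^2\lesssim W .
\]

To restore the boundary condition, cover the strip $\{\dist(x,\partial\Omega)<\eps\}$ by balls $B$ of radius $2\eps$ with centers on $\partial\Omega$ and bounded overlap. A fixed fraction of each ball lies outside $\Omega$, where $z=z-w$. The Poincar\'e inequality therefore gives
\[
\|z\|_{L^2(B)}^2\lesssim\eps^2\|\nabla z\|_{L^2(B)}^2+\|z-w\|_{L^2(B)}^2 .
\]
Hence $y=z\min\{1,\dist(\cdot,\partial\Omega)/\eps\}\in H^1_0(\Omega)$ satisfies the required estimate in place of $v$. Finally, let $v\in\cU^h$ be a quasi-interpolant of $y$ of Scott--Zhang type \cite{SZ}, for which $\|\nabla v\|_{L^2}+h^{-1}\|y-v\|_{L^2}\lesssim\|\nabla y\|_{L^2}$, and use $h\le\eps$.
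\end{proof}

\begin{theorem}[spectral equivalence]\label{thm:general}
In the setting of this subsection, with $K$ from \eqref{eq:K},
\[
\cond(B_\nu^{-1}A)\le1+\cK_{2\nu+1}\lesssim1+\frac{\gamma K}{\nu}.
\]
\end{theorem}

\begin{proof}
Scale $\kappa$ so that $\kappa\simeq1$. Then the entries of $D$ and $\cD$ are of order $h^{d-2}$. For $w\in\tcE^h$, \eqref{eq:K} gives $\|[w]\|_{L^2(\Gamma)}^2\lesssim hK\|w\|_\cA^2$, so $W\lesssim(1+\gamma K/\nu)\|w\|_\cA^2$. Take $v$ from Lemma \ref{lem:mollify}. By \eqref{eq:Pi}, with $N=2\nu+1$,
\[
N^{-2}\|\Pi w-v\|_D^2\lesssim N^{-2}\|w-\cI v\|_\cD^2\simeq\eps^{-2}\|w-v\|_{L^2}^2 .
\]
Thus $J_N(\Pi w)\lesssim W$, and Theorem \ref{thm:alg} applies.
\end{proof}

\subsection{High order elements and coefficient jumps}\label{ssec:hp}
The dependence on all parameters is now made explicit under the following assumptions.
\begin{enumerate}
\item[(H1)] The agglomerates form a conforming mesh. Each is the image of $[0,H]^d$ under a multilinear map, and these maps are uniformly bi-Lipschitz. The elements are the images of $n^d$ equal subcubes of side $h=H/n$. The space $\cU^h$ consists of mapped tensor product polynomials of order $p$, with the Gauss--Lobatto nodal basis.
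\item[(H2)] There are numbers $\rho_T>0$ with $\kappa\simeq\rho_T$ on $T$, and they are \emph{quasi-monotone}; cf.\ \cite{DSW}. To state this, call the vertices, edges, facets, and cells of $\cT^H$ \emph{entities}. For every entity $G$ and cell $T\supset G$, there is a chain of cells $T'\supset G$ starting at $T$, in which consecutive cells share a face and $\rho_{T'}\gtrsim\rho_T$ throughout. If $G\not\subset\partial\Omega$, the chain ends at a cell $T(G)$ that depends only on $G$. If $G\subset\partial\Omega$, it ends at a cell having a facet in $\partial\Omega$ that contains $G$.
\item[(H3)] The inner product defining $Q_F$ is uniformly equivalent to a multiple of that of $L^2(F)$. For an integer $q\ge1$ and $\ell=H/q$,
\[
\min_{\mu\in\cF_F}\|g-\mu\|_{L^2(F)}\lesssim\ell\,\|\nabla g\|_{L^2(F)}\qquad\forall g\in H^1(F).
\]
\end{enumerate}
In the rest of Section \ref{sec:analysis}, constants depend only on those in these assumptions and on $b$ and $C_\Pi$. They do not otherwise depend on $h,H,p,q,\nu$, or the $\rho_T$.

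Any coefficient of bounded contrast satisfies (H2), and the arithmetic average then has $C_\Pi\lesssim1$. For large jumps the weighted average is to be used. By Jackson's inequality, (H3) holds for the $L^2$-projection onto the polynomials of degree less than $q$ in reference coordinates. This space has dimension at most $q^{d-1}$.

\subsubsection*{Grid norms}
Let $X=\{0=x_0<\dots<x_{np}=H\}$ be the composite Gauss--Lobatto grid. Put $e_j=x_j-x_{j-1}$ and $m_j=(e_j+e_{j+1})/2$, with $e_0=e_{np+1}=0$. For a function $\phi$ on $X$, let
\[
\|\phi\|^2=\sum_jm_j\phi_j^2,\qquad\|\phi'\|^2=\sum_{j=1}^{np}\frac{(\phi_j-\phi_{j-1})^2}{e_j},\qquad\|\phi/m\|^2=\sum_j\frac{\phi_j^2}{m_j}.
\]
Two classical facts are used, both uniform in $p$. First, if $x_j$ is $i(j)$ grid steps from the nearest element endpoint, then $m_j$ and the lengths of the grid intervals adjacent to $x_j$ are all of order
\begin{equation}\label{eq:spacing}
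h\,(i(j)+1)/p^2;
\end{equation}
see, e.g., \cite{BCD}. Second, a polynomial of degree $p$ and its piecewise linear interpolant at the Gauss--Lobatto points have equivalent $L^2$-norms and equivalent $H^1$-seminorms \cite{Canuto,CGQ}.

Taking tensor products defines $\|\phi\|$ and $\|\nabla\phi\|$ on the grid $X^d$ of a cell, and $\|\phi\|_G$ on the grid of an entity. These are equivalent to the corresponding integral norms of the finite element function. If $\cD_T$ is the diagonal of $A_T$ and $m^{(k)}$ is the weight in the $k$-th variable, then
\begin{equation}\label{eq:norms}
\|\phi\|_{A_T}^2\simeq\rho_T\|\nabla\phi\|^2,\qquad\|\phi\|_{\cD_T}^2\simeq\rho_T\sum_{k=1}^d\|\phi/m^{(k)}\|^2 .
\end{equation}
The second relation is the first one applied to each basis function. Since $\|\phi'\|\lesssim\|\phi/m\|$, the parameter $b$ can be chosen independently of $h,H,p$, and the $\rho_T$. Since $m_0\lesssim m_j$, \eqref{eq:norms} also shows that, for bounded contrast, the $D_F$-inner product on the traces used in \cite{KV} is of the kind required in (H3).

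For real $N\ge1$, define the \emph{smoothing length} $\delta_N$ by
\begin{equation}\label{eq:delta}
s_N=\frac pN\sqrt{\log(1+\min\{N,p\})},\qquad\delta_N=\frac h{s_N+s_N^2}.
\end{equation}
As $s_N\le p$, one has $\delta_N\ge h/(2p^2)\gtrsim x_1$. The next lemma explains this definition.

\begin{lemma}\label{lem:1d}
For every function $\phi$ on $X$,
\begin{align}
N^{-2}\|\phi/m\|^2&\lesssim\|\phi'\|^2+\delta_N^{-2}\|\phi\|^2,\label{eq:1da}\\
\delta_N^{-1}\phi_0^2&\lesssim\|\phi'\|^2+N^{-2}\sum_{j\ge1}\phi_j^2/m_j\qquad\text{if }\delta_N\le H.\label{eq:1db}
\end{align}
\end{lemma}

\begin{proof}
Write $s=s_N$, $\delta=\delta_N$, and $\Lambda=\log(1+\min\{N,p\})\ge\log2$.

It suffices to prove \eqref{eq:1da} on one element. By \eqref{eq:spacing}, the sum of $1/m_j$ over its nodes with $i(j)\le N$ is $\lesssim p^2\Lambda/h$. These nodes contribute to the left side at most a multiple of
\[
\frac{s^2}h\max_j\phi_j^2\lesssim\frac{s^2}h\Big(\frac{\|\phi\|^2}h+\|\phi\|\,\|\phi'\|\Big)\le\|\phi'\|^2+\frac{s^2+s^4}{h^2}\|\phi\|^2 ,
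\]
with all norms taken on the element. At the other nodes, $(Nm_j)^{-1}\lesssim p^2/(hN^2)\lesssim s^2/h\le\delta^{-1}$. This proves \eqref{eq:1da}.

For \eqref{eq:1db}, put $y=\max\{\delta,x_1\}\simeq\delta$ and $M=N^{-2}\sum_{0<x_j\le y}1/m_j$. For $0<x_j\le y$ one has $\phi_0^2\le2\phi_j^2+2y\|\phi'\|^2$. Averaging with the weights $1/m_j$ gives
\[
\phi_0^2\le2M^{-1}N^{-2}\sum_{j\ge1}\phi_j^2/m_j+2y\|\phi'\|^2 ,
\]
so it remains to show that $M\gtrsim1/\delta$.

If $\delta\ge h$, then $s\le1$ and $h/\delta\le2s$. Each of the first $\lfloor\delta/h\rfloor$ elements contributes $\gtrsim p^2\log(1+p)/h$ to the sum defining $M$. Hence $M\gtrsim\delta s^2/h^2\gtrsim1/\delta$.

If $\delta<h$, then $h/\delta\simeq s^2$. For $1\le j\le p$, \eqref{eq:spacing} gives $x_j\lesssim hj^2/p^2$ and $m_j\lesssim hj/p^2$. The number $j_*\ge1$ of nodes in $(0,y]$ therefore satisfies $j_*\gtrsim p\sqrt{\delta/h}\simeq N/\sqrt\Lambda\ge\sqrt N$. Thus $\log(1+j_*)\gtrsim\Lambda$, and $M\gtrsim p^2\Lambda/(hN^2)=s^2/h\simeq1/\delta$.
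\end{proof}

The smoothing length may be smaller than the grid spacing in the middle of an element, so mollification is no longer suitable. The replacement below averages only in directions normal to an entity. It combines the selection of a dominant cell from \cite{DSW} with a splitting over entities in the spirit of the bubble transform \cite{FW}; see also \cite{LZ}. Put $\rho_F=\min\{\rho_{T_+},\rho_{T_-}\}$.

\begin{lemma}\label{lem:glue}
Assume (H1) and (H2), and let $x_1\lesssim\eps\le H/2$. For every $w\in\cE^h$ there is $v\in\cU^h$ with
\[
\sum_T\rho_T\big(\|\nabla(w_T-v)\|^2+\eps^{-2}\|w_T-v\|^2\big)\lesssim\|w\|_\cA^2+\eps^{-1}\sum_F\rho_F\|[w]\|_F^2 .
\]
Moreover, $v=w_T$ at the nodes of $T$ whose reference distance from $\partial T$ is at least $\eps$.
\end{lemma}

\begin{proof}
\emph{Construction.} Define
\begin{gather*}
\chi_0(x)=(1-x/\eps)_+,\qquad\chi_1(x)=\chi_0(H-x),\qquad\chi_*=1-\chi_0-\chi_1,\\
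X_0=X\cap[0,\eps),\qquad X_1=X\cap(H-\eps,H],\qquad X_*=X .
\end{gather*}
The layers $X_0$ and $X_1$ have the same total weight $\omega=\sum_{x_j<\eps}m_j$. Since adjacent grid intervals have comparable lengths and $x_1\lesssim\eps$, it holds that $\omega\simeq\eps$.

An entity $G$ of a cell $T$ corresponds to an index $\alpha\in\{0,1,*\}^d$: its $k$-th reference coordinate equals $\alpha_kH$ if $\alpha_k\ne*$ and is free otherwise. Let $\chi_{T,G}=\chi_{\alpha_1}\otimes\dots\otimes\chi_{\alpha_d}$ and $U=\prod_kX_{\alpha_k}$. The grid function $\chi_{T,G}$ vanishes outside $U$, and $\sum_{G\subset T}\chi_{T,G}=1$. Let $w_{T,G}$ be the weighted mean of $w_T$ over $X_{\alpha_k}$ in all directions with $\alpha_k\ne*$. This is a grid function on $G$. Such functions are extended to any cell containing $G$ as constants in the normal reference directions.

Put $z_G=0$ if $G\subset\partial\Omega$ and $z_G=w_{T(G),G}$ otherwise. Define $v$ by the nodal values
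\[
v|_T=\sum_{G\subset T}\chi_{T,G}\,z_G .
\]
On an entity $G'\subset T$, only the terms with $G\subset G'$ are nonzero. Their restrictions to $G'$ do not depend on $T$, because the grid and the family of cutoffs are invariant under the symmetries of the cube. Thus $v$ is continuous and vanishes on $\partial\Omega$. The last assertion of the lemma holds because $z_T=w_T$.

\emph{Estimate.} One has $w_T-v=\sum_G\chi_{T,G}(w_T-z_G)$. Each $\chi=\chi_{T,G}$ takes values in $[0,1]$ and is $\eps^{-1}$-Lipschitz in each variable. The product rule for differences gives
\begin{equation}\label{eq:product}
\|\nabla(\chi\phi)\|^2+\eps^{-2}\|\chi\phi\|^2\lesssim\|\nabla\phi\|_U^2+\eps^{-2}\|\phi\|_U^2 ,
\end{equation}
where the right side involves only the nodes in $U$ and the grid edges between them. An edge leaving $U$ is covered by the last term, since $\chi$ vanishes at its outer end.

By Jensen's inequality, $\|\nabla z_G\|_U\le\|\nabla w_{T(G)}\|$ if $G\not\subset\partial\Omega$. On a layer $X_0$ or $X_1$, any value of $\phi$ differs from the mean by at most $\eps^{1/2}\|\phi'\|$. Using this in one normal direction after another yields
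\begin{equation}\label{eq:poincare}
\|w_T-w_{T,G}\|_U^2\lesssim\eps^2\|\nabla w_T\|^2,\qquad\|w_T|_F-w_{T,F}\|_F^2\le\eps\|\nabla w_T\|^2
\end{equation}
for every facet $F$ of $T$.

It remains to bound $w_{T,G}-z_G$. If $G$ has codimension $c$, a function $z$ on $G$ has $\|z\|_U^2=\omega^c\|z\|_G^2$, in whichever cell it is considered. Let $T'$ and $T''$ share a face $F\supset G$. Then $w_{T',G}-w_{T'',G}$ is the mean of $w_{T',F}-w_{T'',F}$ over layers in $c-1$ directions within $F$. By Jensen's inequality and \eqref{eq:poincare},
\begin{align*}
\|w_{T',G}-w_{T'',G}\|_U^2&\le\omega\|w_{T',F}-w_{T'',F}\|_F^2\\
&\lesssim\eps^2\big(\|\nabla w_{T'}\|^2+\|\nabla w_{T''}\|^2\big)+\eps\|[w]\|_F^2 .
\end{align*}
In the same way, $\|w_{T',G}\|_U^2\lesssim\eps^2\|\nabla w_{T'}\|^2$ if $T'$ has a facet in $\partial\Omega$ containing $G$.

Add these estimates along the chain in (H2), insert the result in \eqref{eq:product} with $\phi=w_T-z_G$, and multiply by $\rho_T$. All cells $T'$ and faces $F$ of the chain satisfy $\rho_T\lesssim\rho_{T'}$ and $\rho_T\lesssim\rho_F$. By (H1), only boundedly many cells meet at an entity. Summing over $G$ and $T$ completes the proof.
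\end{proof}

\begin{theorem}[spectral equivalence]\label{thm:hp}
Assume (H1)--(H3). Then $\cK_N\lesssim1+\ell/\delta_N$ for all $N\ge1$. Consequently, with $s=s_{2\nu+1}$,
\[
\cond(B_\nu^{-1}A)\lesssim1+\frac H{qh}\,(s+s^2),
\]
whereas $\cond(\hat B^{-1}A)$ and $\cond(\Badd^{-1}A)$ are $\lesssim1+Hp^2/(qh)$.
\end{theorem}

\begin{proof}
Let $w\in\cE^h$, and take $v$ from Lemma \ref{lem:glue} with $\eps=\frac12\min\{\delta_N,H\}$. By \eqref{eq:Pi}, \eqref{eq:norms}, and \eqref{eq:1da} on every grid line,
\[
N^{-2}\|\Pi w-v\|_D^2\lesssim N^{-2}\|w-\cI v\|_\cD^2\lesssim\sum_T\rho_T\big(\|\nabla(w_T-v)\|^2+\eps^{-2}\|w_T-v\|^2\big).
\]
Using this $v$ in \eqref{eq:J} gives, without any use of (H3),
\begin{equation}\label{eq:upper}
J_N(\Pi w)\lesssim\|w\|_\cA^2+\Big(\frac1{\delta_N}+\frac1H\Big)\sum_F\rho_F\|[w]\|_F^2\qquad\forall w\in\cE^h .
\end{equation}

Now let $w\in\tcE^h$, and work with integral norms in reference coordinates. Let $\pi_F$ be the $L^2$-projection onto $\cF_F$. For $T=T_\pm$, define $z=(I-\pi_F)w_T$ on every slice parallel to $F$. By (H3), $\|z\|_{L^2}\lesssim\ell\|\nabla w_T\|_{L^2}$. The normal derivative commutes with $\pi_F$, so $\|\partial_{\mathbf n}z\|_{L^2}\le\|\nabla w_T\|_{L^2}$. Hence
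\[
\|z\|_{L^2(F)}^2\le H^{-1}\|z\|_{L^2}^2+2\|z\|_{L^2}\|\partial_{\mathbf n}z\|_{L^2}\lesssim\ell\|\nabla w_T\|_{L^2}^2 .
\]
The jump is orthogonal to $\cF_F$ in the inner product of (H3), so $\|[w]\|_{L^2(F)}\lesssim\|(I-\pi_F)[w]\|_{L^2(F)}$. It follows that $\sum_F\rho_F\|[w]\|_F^2\lesssim\ell\|w\|_\cA^2$. Together with \eqref{eq:upper} and $\ell\le H$, this bounds $\cK_N$. The remaining claims follow from Theorem \ref{thm:alg}, Lemma \ref{lem:basic}, \eqref{eq:K1}, and $\delta_1\simeq h/p^2$.
\end{proof}

\begin{corollary}\label{cor:layer}
The bound for $B_\nu$ in Theorem \ref{thm:hp} remains valid if the smoother updates only the nodes at reference distance less than $\frac12\min\{\delta_{2\nu+1},H\}$ from the boundaries of the agglomerates.
\end{corollary}

\begin{proof}
Let $R$ be the diagonal zero--one matrix selecting these nodes. The restricted smoother has $L=b^{-1}RD^{-1}A$, which is still self-adjoint with spectrum in $[0,1]$. With this $L$, \eqref{eq:J} holds by the same computation if the minimum is taken over those $v$ for which $u-v$ is in the range of $R$. The function $v$ of Lemma \ref{lem:glue} has this property for $u=\Pi w$. The rest of the argument is unchanged.
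\end{proof}

\subsection{Lower bounds}
In this subsection (H1) and (H2) are kept, while (H3) is replaced by a restriction on the dimension alone.
\begin{enumerate}
\item[(H4)] For an integer $1\le q\le np/2$, at least one face $F$ has $\dim\cF_F\le q^{d-1}$.
\end{enumerate}
Put $\ell=H/q$ as before. A single test function serves for all smoothing degrees.

\begin{lemma}\label{lem:test}
Assume (H1), (H2), (H4), and $np\ge9$. There is a nonzero $w\in\tcE^h$ with $\|w\|_\cA\lesssim1$ and
\[
1+J_N(\Pi w)\simeq1+\ell/\delta_N\qquad\forall N\ge1 .
\]
\end{lemma}

\begin{proof}
First, there is a space $Y$ of functions on $X$ that vanish at both ends, with $\dim Y\ge q+1$ and $\|\phi'\|\lesssim\ell^{-1}\|\phi\|$ on $Y$. There are two cases.

If $H/(q+1)\ge8\max_je_j$, divide $[0,H]$ into $q+1$ equal intervals and sample on $X$ the symmetric hat function of height one supported in each. A combination with coefficients $c_k$ has $\|\phi\|^2\gtrsim\ell\sum c_k^2$ and $\|\phi'\|^2\lesssim\ell^{-1}\sum c_k^2$.

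Otherwise $\ell\lesssim h/p$. Let $Y$ be spanned by the nodal functions with $0<j<np$ and $i(j)+1\ge p/8$. There are at least $3np/4-1\ge q+1$ of them. Their weights satisfy $m_j\gtrsim h/p\gtrsim\ell$, so $\|\phi'\|\lesssim\|\phi/m\|\lesssim\ell^{-1}\|\phi\|$.

On the face $F$ of (H4), the space $Y^{\otimes(d-1)}$ has dimension greater than $\dim\cF_F$. It therefore contains some $g\ne0$ with $Q_Fg=0$. This function vanishes on $\partial F$ and satisfies $\|\nabla g\|_F\lesssim\ell^{-1}\|g\|_F$. Label the cells so that $\rho_{T_+}=\rho_F$, and normalize by $\rho_F\|g\|_F^2=\ell$. On $T_+$, let $w$ have the nodal values $g\cdot(1-t/\ell)_+$, where $t$ is the reference distance from $F$. Put $w=0$ on all other cells. Since $\ell\le H$, $w$ vanishes on the other facets of $T_+$, so $w\in\tcE^h$. Since $\ell\ge2h/p\gtrsim x_1$, the nodes with $t<\ell$ on a normal line have total weight $\lesssim\ell$. Thus $\|w\|_\cA^2\lesssim\rho_F\ell^{-1}\|g\|_F^2=1$. The upper estimate for $J_N(\Pi w)$ now follows from \eqref{eq:upper}.

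The lower estimate is trivial if $\delta_N>H$. Otherwise let $u=\Pi w$ and $v\in\cU^h$. At all nodes outside $F$, $u$ agrees with $w$. Apply \eqref{eq:1db} on the grid lines normal to $F$, to $w-v$ in $T_+$ and to $-v$ in $T_-$. Summing over the lines and using \eqref{eq:norms} gives
\[
\rho_F\delta_N^{-1}\big(\|g-v\|_F^2+\|v\|_F^2\big)\lesssim\|w\|_\cA^2+\|v\|_A^2+N^{-2}\|u-v\|_D^2 .
\]
The left side is at least $\ell/(2\delta_N)$. Minimizing over $v$ finishes the proof.
\end{proof}

\begin{theorem}[sharpness]\label{thm:lower}
Assume (H1), (H2), and (H4), and let $s=s_{2\nu+1}$.
\begin{enumerate}
\item[(i)] For every admissible polynomial of degree at most $3\nu+1$,
\[
\cond(\Bmult^{-1}A)\gtrsim1+\frac H{qh}\,\frac{s+s^2}{(1+s)^2}.
\]
\item[(ii)] If $A\le bD/4$, then there is an integer $k\in[\nu,7\nu+2]$ with
\[
\cond(B_k^{-1}A)\gtrsim1+\frac H{qh}\,(s_{2k+1}+s_{2k+1}^2).
\]
\item[(iii)] For every admissible polynomial, $\cond(\hat B^{-1}A)$ and $\cond(\Badd^{-1}A)$ are $\gtrsim1+Hp^2/(qh)$.
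\end{enumerate}
\end{theorem}

\begin{proof}
If $np\le8$, all right sides are bounded and there is nothing to prove. Let $np\ge9$. Then $2(np-1)^d>(np+1)^d$, so a cell $T$ has more interior nodes than boundary nodes. Hence there is $y\ne0$, supported at the interior nodes of $T$, such that $A_Ty$ vanishes at the boundary nodes. For this vector $\Pi^TAy=\cA\cI y$, and so $\hat B^{-1}Ay=y$. It follows that $\Bmult^{-1}A-I=E(\hat B^{-1}A-I)E$ is singular. By Lemma \ref{lem:basic}, the smallest eigenvalue is in $[1,2]$ for all three preconditioners. It therefore suffices to bound the largest eigenvalue from below.

Lemma \ref{lem:test} gives $1+\cK_N\gtrsim1+\ell/\delta_N$. For $N=1$, this together with \eqref{eq:K1} and Lemma \ref{lem:basic} proves (iii). For $N=2\nu+1$, it proves (ii) by \eqref{eq:converse}, since $s_{2k+1}\simeq s$ for $\nu\le k\le7\nu+2$.

For (i), let $N=2\nu+1$ and $u=\Pi w$, with $w$ from Lemma \ref{lem:test}. Markov's inequality gives $|P'|\le2(3\nu+1)^2\le9N^2/2$ on $[0,1]$. Thus $P(t)\ge1/2$ for $t\le1/(9N^2)$. For larger $t$ one has $1+N^2t\le10N^2t$. Hence, for every $\tau\ge1$,
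\[
\frac1{1+\tau^2N^2t}\le4P(t)^2+\frac{10}{\tau^2}\,\frac1{1+N^2t},\qquad0\le t\le1,
\]
and therefore $J_{\tau N}(u)\le4\|Eu\|_A^2+10\tau^{-2}J_N(u)$. By \eqref{eq:delta}, $s_{\tau N}\ge s/\tau$, so that $\delta_{\tau N}\le\tau h/s=\tau(1+s)\delta_N$. Lemma \ref{lem:test}, used at both $N$ and $\tau N$, now gives
\[
\frac{\ell}{\tau(1+s)\delta_N}\le C\Big(1+\|Eu\|_A^2+\frac{\ell}{\tau^2\delta_N}\Big),
\]
with $C\ge1$ independent of $\tau$. The choice $\tau=2C(1+s)$ absorbs the last term. By Lemma \ref{lem:basic} and $\|w\|_\cA\lesssim1$,
\[
\frac{\ell}{(1+s)^2\delta_N}\lesssim1+\|E\Pi w\|_A^2\lesssim\lambda_{\max}(\Bmult^{-1}A).\qedhere
\]
\end{proof}

Polynomial multipliers of degree less than $q\le np/2$ satisfy both (H3) and (H4). For them, part (i) matches Theorem \ref{thm:hp} whenever $s\lesssim1$, and in particular for every $\nu$ if $p$ is bounded. Part (ii) shows that the bound of Theorem \ref{thm:hp}, including its logarithm, is also attained when $s$ is large.

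\section{Static condensation}\label{sec:sc}

In practice $\tcA^{-1}$ is applied by eliminating the unknowns and the multipliers of each agglomerate. Assume, as in \cite{KV}, that the face spaces contain the constants and that the constraints on each agglomerate are linearly independent. The block factorization in the proof of \cite[Theorem 6.2]{KV} then has the form
\[
\tcA^{-1}=Z_0+Z\Sigma^{-1}Z^T .
\]
Here $\Sigma$ is the positive definite Schur complement on $\prod_F\cF_F$, the matrix $Z_0$ is SPSD, and $Z_0$ and $Z$ involve only local solves. Let $B_{\nu,S}$ be obtained from $B_\nu$ by replacing $\Sigma$ with a symmetric positive definite matrix $S$.

\begin{corollary}[spectral equivalence]\label{cor:sc}
If $\alpha\Sigma^{-1}\le S^{-1}\le\beta\Sigma^{-1}$ with $0<\alpha\le1\le\beta$, then the spectrum of $B_{\nu,S}^{-1}A$ lies in $[\alpha,\beta(1+\cK_{2\nu+1})]$. In particular, under their respective assumptions, the bounds for $B_\nu$ in Theorems \ref{thm:general} and \ref{thm:hp} hold for $B_{\nu,S}$ with the additional factor $\beta/\alpha$.
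\end{corollary}

\begin{proof}
The matrix $Z_0+ZS^{-1}Z^T$ lies between $\alpha\tcA^{-1}$ and $\beta\tcA^{-1}$. Since $I-E^2\ge0$, \eqref{eq:B} gives $\alpha B_\nu^{-1}A\le B_{\nu,S}^{-1}A\le\beta B_\nu^{-1}A$. Now apply Theorem \ref{thm:alg}.
\end{proof}

\section{Examples}\label{sec:examples}

The following statements are consequences of the theorems, not numerical experiments. They assume (H1), (H2), bounded $b$ and $C_\Pi$, and polynomial multipliers of degree less than $q\le np/2$.

\subsection{Low order discretization}
For $p=1$ and every $\nu\ge1$,
\[
\cond(B_\nu^{-1}A)\simeq1+\frac H{q\nu h},\qquad\cond(\Badd^{-1}A)\simeq\frac H{qh}.
\]
By Theorem \ref{thm:lower}(iii), the additive method needs of the order of $(H/h)^{d-1}$ unknowns per face to be uniform in $H/h$, however the face spaces are chosen. The multiplicative method is uniform already for $q\simeq\nu\simeq\sqrt{H/h}$, that is, with the square root of that number. With the restricted smoother of Corollary \ref{cor:layer}, each of the $O(\nu)$ smoothing steps then touches a fraction $O(\nu h/H)$ of the nodes. The total smoothing work per application is thus $O(\dim\cU^h)$.

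Alternatively, full smoothing allows smaller local problems. Suppose the contrast is bounded, and let $\cV\subset\cU^h$ be the multilinear space on an intermediate uniform subdivision of size $\lesssim\nu h$. The quasi-interpolation estimate gives $C_a\lesssim1$ in Corollary \ref{cor:coarse}. The upper bound $1+H/(q\nu h)$ therefore persists, up to a constant, with $\cE^H=\prod_T\cV|_T$.

\subsection{High order discretization}
Let $n\ge2$ be bounded and $q=p$. Multipliers of degree $p-1$ are also used in most of the high order tests of \cite{KV}. Then
\[
\cond(\Badd^{-1}A)\simeq p,\qquad\cond(B_\nu^{-1}A)\lesssim1+\frac{p\log(1+\min\{\nu,p\})}{\nu^2}.
\]
A point Jacobi polynomial smoother with $\nu\simeq\sqrt{p\log(1+p)}$ thus gives a condition number bounded independently of $p$.

\section{Conclusions}\label{sec:concl}

The multiplicative mortar-based preconditioner is governed by the distance of the constrained functions from the conforming space at the smoothing length, rather than by the norm of the averaging operator. For fixed order, bounded contrast, quasi-uniform meshes, and interfaces of bounded area density, this improves the spectral equivalence constant from order $1+K$ to $1+K/\nu$. Under (H1)--(H3), it gives a bound explicit in $h$, $H$, $p$, $q$, and $\nu$.

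Some questions are not settled here. When $s$ is large, the matching lower bound is proved only for the polynomials $P_k$, and only for some $k$ in each range $[\nu,7\nu+2]$. Another polynomial might do better in that regime. For high-contrast coefficients that violate (H2), Theorem \ref{thm:alg} still applies, but no contrast-independent bound for $\cK_N$ is given. Constructing face spaces that control $\cK_N$ for such coefficients is a natural next step.

\end{document}
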